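\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\overset{*}{\rightharpoonup}}
\newcommand{\rsub}{\hat\partial}
\newcommand{\hsub}{\partial^{\infty}}
\newcommand{\csub}{\partial_C}
\newcommand{\msub}{\Diamond}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

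\title{Generalized subdifferentials of spectral functions over infinite-dimensional Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Louren\c{c}o and Takeda expressed the generalized subdifferentials of a spectral function on a Euclidean Jordan algebra through those of the underlying symmetric function. We remove the assumption of finite dimension. For countable sums of simple Euclidean Jordan algebras, spin factors and algebras of compact self-adjoint operators, with any symmetric norm having a separable dual, we give exact formulae for the regular, approximate and horizon subdifferentials of an arbitrary spectral function. We also treat the Clarke subdifferential under local lower semicontinuity. The regular and Clarke formulae keep their finite-dimensional form. The other two keep it if and only if every simple summand is finite-dimensional, and we determine the exact correction in the remaining cases. Finally, we prove that all four formulae hold without correction on the $L^p$ spaces, $1<p<\infty$, of diffuse semifinite von Neumann algebras with separable predual.
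\end{abstract}

\section{Introduction}
Let $\E$ be a Euclidean Jordan algebra of rank $r$ and let $f:\R^r\to\Rb=[-\infty,+\infty]$ be invariant under permutations. Evaluating $f$ at the eigenvalues of $x\in\E$ defines a \emph{spectral function} $F$. The main theorem of Louren\c{c}o and Takeda \cite{LT} can be written as
\begin{equation}\label{eq:T}
\msub F(x)=\Big\{\sum_i d_ic_i \;\Big|\; [c_i]\text{ is a frame},\ x=\sum_i u_ic_i,\ d\in\msub f(u)\Big\},\tag{Transfer}
\end{equation}
where $\msub$ is the regular subdifferential $\rsub$, the approximate subdifferential $\partial$ or the horizon subdifferential $\hsub$. Nothing besides symmetry is required of $f$.

The usual nonconvex spectral functions, such as the rank, Schatten quasi-norms and individual eigenvalues, make equally good sense for operators. Our aim is to find out what becomes of \eqref{eq:T} in infinite dimensions. There are three difficulties. Eigenvalues accumulate, so perturbation arguments cannot rely on spectral gaps. The natural norms are no longer equivalent to one coming from an inner product. Finally, the set of frames is not compact.

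The last difficulty changes the answer. Let $f(u)=-\sup_iu_i$ on $\ell^2$, and let $F$ be the induced function on self-adjoint Hilbert--Schmidt operators. Take an orthonormal basis $(\xi_k)$, and let $c$ and $c^k$ be the projections onto the lines through $\xi_1$ and $\xi_1+\xi_k$. Then $F$ is differentiable at $c^k/k$ with gradient $-c^k$, and $c^k$ converges weakly to $c/2$. Hence $-c/2\in\partial F(0)$. However, the elements of $\partial f(0)$ have all their entries in $\{0,-1\}$, so \eqref{eq:T} fails for this concave Lipschitz function.

\subsection{Previous works}
Formula \eqref{eq:T} is due to Lewis \cite{Le} for symmetric matrices, and Sendov \cite{Se} treated the algebra of the second order cone. Drusvyatskiy and Kempton \cite{DK} found a short proof of Lewis's theorem by proximal analysis. After \cite{LT}, B\`ui, B\`ui and Clason \cite{BBC2} studied regular, approximate and Clarke subdifferentials in spectral decomposition systems, a framework that contains Euclidean Jordan algebras and singular value decompositions. Second-order results for symmetric matrices were obtained by Ding, Sarabi and Wang \cite{DSW}. All of these works are finite-dimensional.

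The infinite-dimensional literature is centered on convex functions and on particular examples. Borwein, Read, Lewis and Zhu \cite{BRLZ} proved conjugacy and subdifferential formulae for convex spectral functions of compact operators, and also studied nonsmooth examples such as the $k$-th eigenvalue. Convex subdifferentials are treated in abstract inner product spaces in \cite{JG,BBC1}. Vinokurov \cite{Vi} computed the Clarke subdifferential of the $k$-th eigenvalue of a bounded operator, including at the edge of the essential spectrum. In the commutative space $L^2$, regular subgradients of law-invariant functions were studied by Gangbo and Tudorascu \cite{GT}. We know of no earlier formula for the approximate or horizon subdifferential of a general spectral function of operators.

\subsection{Contributions of this work}
Our first contribution is Theorem~\ref{theo:main}, which computes $\rsub F$, $\partial F$ and $\hsub F$ for every spectral function on a Jordan algebra of the kind described in the abstract. The setting includes all Euclidean Jordan algebras, the self-adjoint Schatten classes with $1<p<\infty$, and the compact self-adjoint operators with the operator norm. For compact operators, the correction to \eqref{eq:T} is simple: when $\msub$ is $\partial$ or $\hsub$, each $d_i$ with $u_i=0$ may be multiplied by its own factor in $[0,1]$.

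Second, we determine when the correction is needed. For $\partial$ and $\hsub$, it is needed exactly when some simple summand has infinite dimension (Theorem~\ref{theo:sharp}). For the Clarke subdifferential of a locally lower semicontinuous function, it is never needed (Theorem~\ref{theo:clarke}).

Third, we allow continuous spectrum. Theorem~\ref{theo:diffuse} establishes \eqref{eq:T} for all four subdifferentials on diffuse noncommutative $L^p$ spaces. All our spaces have separable duals, so the trace class with its own norm is not covered.

Section~\ref{sec:prel} fixes notation and Section~\ref{sec:jordan} describes the algebras. The formulae are proved in Section~\ref{sec:trans}, and Section~\ref{sec:diffuse} deals with continuous spectrum.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
Let $I$ be a finite or countable set. We write $\one_T$ for the indicator vector of $T\subseteq I$ and $\one_i$ for the $i$-th unit vector. Let $X$ be the completion of the finitely supported real sequences on $I$ under a norm that is invariant under permutations and sign changes, with $\norm{\one_i}=1$. We regard $X^*$ as a sequence space through $\ip du=\sum_id_iu_i$, and we assume throughout that
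\begin{equation}\label{eq:asplund}
\text{the finitely supported sequences are dense in }X^*.
\end{equation}
By a classical theorem of James, \eqref{eq:asplund} is equivalent to the separability of $X^*$. It holds for $c_0(I)$ and whenever $X$ is reflexive. Both $X$ and $X^*$ are contained in $c_0(I)$, and in both spaces a vector is the norm limit of its finite truncations. Weak$^*$ convergence is denoted by $\wto$. For sequences in $X^*$, it amounts to boundedness together with coordinatewise convergence.

For finite vectors, $u\prec v$ means that $u$ is a convex combination of permutations of $v$. We use Birkhoff's theorem in the following form. A finite nonnegative matrix whose row and column sums are at most $1$ is a convex combination of partial permutation matrices. If all row sums equal $1$, these are the matrices of injections from rows to columns. By truncation, a nonnegative $I\times I$ matrix with row and column sums at most $1$ is a contraction on $X$ and on $X^*$.

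\subsection{Generalized subdifferentials}
Let $Y$ be a Banach space with separable dual, and let $g:Y\to\Rb$ be finite at $y$. (At other points, all subdifferentials are empty.) The set $\rsub g(y)$ consists of the $s\in Y^*$ such that
\[
g(y+z)\ge g(y)+\ip sz-o(\norm z).
\]
We write $s\in\partial g(y)$ if there are sequences satisfying
\begin{equation}\label{eq:lim}
y^k\to y,\qquad g(y^k)\to g(y),\qquad s^k\in t^k\rsub g(y^k),\qquad s^k\wto s
\end{equation}
with $t^k\equiv1$. We write $s\in\hsub g(y)$ if the same is possible with $t^k\downarrow0$.

We call $g$ \emph{locally lower semicontinuous at $y$} if, for some $\epsilon>0$, the function $\min\{g,g(y)+\epsilon\}$ is lower semicontinuous on a neighborhood of $y$. In finite dimensions this is the hypothesis used in \cite{LT}. Under it, the Clarke subdifferential satisfies
\begin{equation}\label{eq:clarke}
\csub g(y)=\cl^*\conv\big(\partial g(y)+\hsub g(y)\big),
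\end{equation}
where $\cl^*$ is the weak$^*$ closure. For functions that are lower semicontinuous near $y$, this is \cite[Theorems 2.34, 2.38 and 3.57]{Mo}. Truncating $g$ at the level $g(y)+\epsilon$ changes none of the subdifferentials at $y$.

\section{Jordan algebras of arbitrary rank}\label{sec:jordan}
Consider a finite or countable family of Jordan algebras $\K_\alpha$, called \emph{blocks}, each of one of the following types.
\begin{itemize}
\item[(F)] A finite-dimensional simple Euclidean Jordan algebra; see \cite{FK}.
\item[(S)] The spin factor $\R\times\ell^2$, with $(t,\zeta)\circ(t',\zeta')=(tt'+\ip\zeta{\zeta'},t\zeta'+t'\zeta)$. Its rank is $2$, the eigenvalues of $(t,\zeta)$ are $t\pm\norm\zeta$, and the primitive idempotents are the elements $\frac12(1,\omega)$ with $\norm\omega=1$.
\item[(C)] The compact self-adjoint operators on a separable infinite-dimensional real, complex or quaternionic Hilbert space, with $x\circ y=\frac12(xy+yx)$. Its rank is infinite, and the primitive idempotents are the rank-one orthogonal projections.
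\end{itemize}
Let $\K$ be the $c_0$-direct sum of the blocks, each normed by the largest absolute value of an eigenvalue. The component of $x\in\K$ in $\K_\alpha$ is $x_\alpha$. Let $I$ be the disjoint union of countable sets $I_\alpha$, where $|I_\alpha|$ is the rank of $\K_\alpha$.

A \emph{frame} is a family $\J=[c_i]_{i\in I}$ such that, for each $\alpha$, the $c_i$ with $i\in I_\alpha$ are mutually orthogonal primitive idempotents of $\K_\alpha$. It is \emph{complete} if in each block of type (C) it comes from an orthonormal basis. Writing $\ip cy=\tr(c\circ y)$, we set, as in \cite{LT},
\[
\Diag(u,\J)=\sum_iu_ic_i,\qquad \diag(y,\J)=(\ip{c_i}y)_{i\in I}.
\]
By the spectral theorem, every element of $\K$ has the form $\Diag(u,\J)$ with $u\in c_0(I)$ and $\J$ complete. If $\J'=[c_j']$ is another frame, then
\begin{equation}\label{eq:P}
\diag(\Diag(v,\J'),\J)=Pv,\qquad P_{ij}=\ip{c_i}{c_j'}\ge0.
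\end{equation}
The matrix $P$ is block diagonal, and its row and column sums are at most $1$. Its row sums equal $1$ if $\J'$ is complete.

We work in the space
\[
\E=\{\Diag(u,\J)\mid u\in X,\ \J\text{ a frame}\},\qquad \norm{\Diag(u,\J)}=\norm u.
\]
Let $\E^*$ be defined in the same way from $X^*$. The next lemma is the standard duality of symmetrically normed ideals, adapted to our setting.

\begin{lemma}[Duality]\label{lem:dual}
The spaces $\E$ and $\E^*$ are separable Banach spaces in which the elements of finite rank are dense. The pairing $\ip{\Diag(d,\J)}y=\ip d{\diag(y,\J)}$ identifies $\E^*$ with the dual of $\E$. The maps $\Diag(\cdot,\J)$ are linear isometries and the maps $\diag(\cdot,\J)$ are contractions. Between $X^*$ and $\E^*$, both are weak$^*$ continuous.
\end{lemma}
\begin{proof}
By \eqref{eq:P}, an element $y\in\K$ lies in $\E$ if and only if $\diag(y,\J)\in X$ for every $\J$, and then $\norm y=\max_\J\norm{\diag(y,\J)}$. Thus $\E$ is a normed space. An absolutely convergent series in $\E$ converges in $\K$, and the same formula, applied to its tails, shows that it converges in $\E$. Truncating eigenvalues gives density and separability. The same arguments apply to $\E^*$.

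For $y=\Diag(v,\J')$, the pairing is the absolutely convergent sum $\sum_{i,j}d_iP_{ij}v_j$. So it is well defined and bilinear, and it embeds $\E^*$ isometrically in the dual of $\E$. Conversely, let $\varphi$ be a bounded linear functional on $\E$. On the finite-rank elements of $\K_\alpha$ it equals $\ip{s_\alpha}\cdot$, where $s_\alpha\in\K_\alpha$ in types (F) and (S), and $s_\alpha$ is a bounded self-adjoint operator in type (C). For every frame we have $(\varphi(c_i))_i\in X^*\subseteq c_0(I)$. In type (C), the diagonal of $s_\alpha$ therefore tends to zero along every orthonormal sequence, so $s_\alpha$ is compact. A frame diagonalizing all the $s_\alpha$ now shows that $\varphi$ comes from $\E^*$. Finally, $\Diag(\cdot,\J)$ and $\diag(\cdot,\J)$ are adjoints of each other.
\end{proof}

\subsection{Simultaneous diagonalization}
We say that $x\in\E$ and $s\in\E^*$ \emph{operator commute} if $x=\Diag(u,\J)$ and $s=\Diag(d,\J)$ for a common frame $\J$. This frame can then be chosen complete. The condition can be checked block by block. In type (F), it says that the operators of multiplication by $x_\alpha$ and $s_\alpha$ commute \cite[Lemma X.2.2]{FK}. In type (S), it says that their $\ell^2$ parts satisfy $\zeta\otimes\zeta'=\zeta'\otimes\zeta$. In type (C), it says that $x_\alpha s_\alpha=s_\alpha x_\alpha$.

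These bilinear conditions have two consequences. The elements that operator commute with a given $x$ form a weak$^*$ closed subspace of $\E^*$. Also, operator commutativity passes to the limit along sequences $x^k\to x$, $s^k\wto s$.

\subsection{Spectral functions}
Write $u\sim v$ if, on each $I_\alpha$, the vectors $u$ and $v$ have the same nonzero entries with the same multiplicities. For $x=\Diag(u,\J)$, the class $\Lambda(x)=\{v\in X\mid v\sim u\}$ depends only on $x$. A function $f:X\to\Rb$ is \emph{symmetric} if it is constant on each class. It induces the \emph{spectral function}
\[
F(x)=f(u),\qquad u\in\Lambda(x).
\]
Note that no symmetry between different blocks is required.

Let $\Pi$ be the group of permutations of $I$ that preserve every $I_\alpha$, and put $(\pi u)_i=u_{\pi(i)}$. For symmetric $f$, we have
\begin{equation}\label{eq:perm}
\rsub f(\pi u)=\pi\rsub f(u),\qquad \pi\in\Pi.
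\end{equation}
Every $v\sim u$ is a norm limit of vectors $\pi u$: match the finitely many entries of absolute value greater than $\rho$, and let $\rho\downarrow0$. In particular, a lower semicontinuous $\Pi$-invariant function is symmetric.

\subsection{Perturbation of eigenvalues}
Lidskii's theorem states that, in a finite-dimensional simple Euclidean Jordan algebra, the nonincreasing eigenvalue vectors satisfy $\lambda(x)-\lambda(y)\prec\lambda(x-y)$; see \cite{JJL} or \cite[Theorem 5.4]{BBC2}. We need the following consequence.

\begin{lemma}[Approximate Lidskii theorem]\label{lem:lid}
Let $x=\Diag(u,\J)\in\E$ and $y\in\E$. Then
\[
\inf_{v\in\Lambda(y)}\dist\big(u-v,\ \conv\{\diag(x-y,\J')\mid \J'\text{ a frame}\}\big)=0.
\]
Consequently,
\begin{equation}\label{eq:mirsky}
\dist(u',\Lambda(y))\le\norm{x-y}\qquad\text{for every }u'\in\Lambda(x).
\end{equation}
\end{lemma}
\begin{proof}
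Suppose first that $x$ and $y$ have finite rank. For each of the finitely many blocks involved, choose a finite-dimensional simple subalgebra $\mathcal B_\alpha$ containing $y_\alpha$ and the $c_i$ with $i\in I_\alpha\cap\supp u$. According to the type, we take $\K_\alpha$ itself, $\R\times V$ with $2\le\dim V<\infty$, or all self-adjoint operators on a finite-dimensional subspace. Choose $T_\alpha$ such that $I_\alpha\cap\supp u\subseteq T_\alpha\subseteq I_\alpha$ and $|T_\alpha|$ is the rank of $\mathcal B_\alpha$.

On $T_\alpha$, let $v$ list the eigenvalues of $y_\alpha$ in $\mathcal B_\alpha$, ordered in the same way as the entries of $u$. Put $v=0$ elsewhere. By Lidskii's theorem, $u-v$ is a convex combination of vectors that list the eigenvalues of $x_\alpha-y_\alpha\in\mathcal B_\alpha$ on each $T_\alpha$ and vanish elsewhere. Each such vector equals $\diag(x-y,\J')$, where $\J'$ extends suitably ordered Jordan frames of these elements in the $\mathcal B_\alpha$.

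In general, write $y=\Diag(v^0,\J^0)$ and replace $u,v^0$ by finite truncations $\tilde u,\tilde v$. The vector produced above has the form $\pi\tilde v$ with $\pi\in\Pi$. For $v=\pi v^0$, the distance in the statement is at most $2\norm{u-\tilde u}+2\norm{v^0-\tilde v}$, which can be made arbitrarily small.

Since each $\diag(\cdot,\J')$ is a contraction, \eqref{eq:mirsky} follows for $u'=u$. It then follows for $u'=\pi u$ and, by taking limits, for all $u'\sim u$.
\end{proof}

\begin{lemma}[Coordinatewise convergence of eigenvalues]\label{lem:coord}
Let $x^k\to x$ in $\E$, $u^k\in\Lambda(x^k)$ and $u\in\Lambda(x)$. If $u^k\to u$ coordinatewise, then $u^k\to u$ in $X$.
\end{lemma}
\begin{proof}
By \eqref{eq:mirsky}, there are $v^k\sim u^k$ with $v^k\to u$ in $X$. Take $\rho>0$ different from every $|u_i|$, and let $T=\{i\mid |u_i|>\rho\}$. For large $k$, we have $\{i\mid|v_i^k|>\rho\}=T\subseteq\{i\mid|u^k_i|>\rho\}$, and the inclusion is an equality by counting. Hence $\norm{u^k\one_{I\setminus T}}=\norm{v^k\one_{I\setminus T}}$. This gives $\limsup_k\norm{u^k-u}\le2\norm{u\one_{I\setminus T}}$, which tends to $0$ with $\rho$.
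\end{proof}

\section{Transfer principles for generalized subdifferentials}\label{sec:trans}
In this section, $f:X\to\Rb$ is an arbitrary symmetric function and $F:\E\to\Rb$ is the spectral function that it induces.

\subsection{Commutation and the easy inclusion}
\begin{proposition}[The easy inclusion]\label{prop:easy}
If $s$ belongs to $\rsub F(x)$, $\partial F(x)$ or $\hsub F(x)$, then $x$ and $s$ operator commute. If $s\in\rsub F(x)$ and $x=\Diag(u,\J)$, then $\diag(s,\J)\in\rsub f(u)$.
\end{proposition}
\begin{proof}
The second assertion holds because $f=F\circ\Diag(\cdot,\J)$. For the first, it suffices to consider $s\in\rsub F(x)$, since commutativity passes to limits. Fix a block $\K_\alpha$.

In types (F) and (S), take a finite-dimensional simple subalgebra $\mathcal B$ of the same rank as $\K_\alpha$ that contains $x_\alpha$ and $s_\alpha$. The function $y\mapsto F(x-x_\alpha+y)$ is spectral on $\mathcal B$ and has the regular subgradient $s_\alpha$ at $x_\alpha$. By the finite-dimensional formula \eqref{eq:T} of \cite{LT}, these two elements have a common frame.

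In type (C), let $A$ be skew-adjoint of finite rank. Replacing $x_\alpha$ by $e^{tA}x_\alpha e^{-tA}$ does not change the value of $F$. The operator
\[
e^{tA}x_\alpha e^{-tA}-x_\alpha-t(Ax_\alpha-x_\alpha A)
\]
has bounded rank and operator norm $O(t^2)$, so its norm in $\E$ is $O(t^2)$. Using both signs of $t$, we get
\[
0=\ip{s_\alpha}{Ax_\alpha-x_\alpha A}=\operatorname{Re}\tr\big(A(x_\alpha s_\alpha-s_\alpha x_\alpha)\big).
\]
Since $x_\alpha s_\alpha-s_\alpha x_\alpha$ is skew-adjoint and $A$ is arbitrary, it vanishes.
\end{proof}

\subsection{The hard inclusion}
The proofs in \cite{Le,LT} use a first-order expansion of the ordered eigenvalues. We instead choose an ordering of the eigenvalues of $x+z$ that depends on the subgradient, by comparing $x+z$ with a displaced point $x+tW$. In Euclidean spaces, displacement along the subgradient itself is the idea behind proximal arguments such as those of \cite{DK,BBC2}. Here the subgradient lies in a different space, and the next lemma supplies a suitable direction $W$.

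\begin{lemma}[A direction exposing $s$]\label{lem:expose}
Let $s=\Diag(d,\J)\in\E^*$, and define $\sigma(y)=\sup_{\J'}\ip d{\diag(y,\J')}$ for $y\in\E$. There is $w\in X$ such that $W=\Diag(w,\J)$ has the following property. For every $\epsilon>0$, there is $\gamma>0$ with
\begin{equation}\label{eq:smooth}
\sigma(W-z)\le\ip s{W-z}+\epsilon\norm z\qquad\text{whenever }\norm z\le\gamma.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu$ range over the distinct nonzero entries of $d$. Define the finite sets $T_\mu=\{i\mid d_i\ge\mu\}$ for $\mu>0$ and $T_\mu=\{i\mid d_i\le\mu\}$ for $\mu<0$. Choose $\beta_\mu>0$ with $\sum_\mu\beta_\mu|T_\mu|<\infty$, and put
\[
w=\sum_\mu\operatorname{sign}(\mu)\beta_\mu\one_{T_\mu}\in X.
\]
For a frame $\J'=[c'_i]$, write $s'=\Diag(d,\J')$, $q'_\mu=\sum_{i\in T_\mu}c_i'$ and $q_\mu=\sum_{i\in T_\mu}c_i$.

Fix $\mu>0$, and let $\nu$ be the supremum of $0$ and the entries $d_i<\mu$. Since $d\in c_0(I)$, we have $\nu<\mu$. The numbers $\theta_i=\ip{c_i'}{q_\mu}$ lie in $[0,1]$ and their sum is at most $|T_\mu|$. Therefore
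\begin{align*}
\ip{s-s'}{q_\mu}&=\sum_{i\in T_\mu}d_i(1-\theta_i)-\sum_{i\notin T_\mu}d_i\theta_i\\
&\ge(\mu-\nu)\sum_{i\in T_\mu}(1-\theta_i)=\frac{\mu-\nu}2\tr\big((q_\mu-q_\mu')^2\big).
\end{align*}
Applying the same estimate to $-d$ and summing, we obtain constants $\kappa_\mu>0$, independent of $\J'$, such that
\[
\ip{s-s'}W\ge\sum_\mu\kappa_\mu\tr\big((q_\mu-q'_\mu)^2\big)\ge0.
\]

Suppose that $\J'$ runs through a sequence along which $\ip{s-s'}W\to0$. For fixed $\mu$, the ranks of $q_\mu-q'_\mu$ are bounded, so $q'_\mu\to q_\mu$ in $\E^*$. For $\rho>0$, the element $\Diag(d\one_{\{|d|>\rho\}},\J')$ is a fixed finite linear combination of the $q'_\mu$. Hence
\[
\limsup\norm{s-s'}\le2\norm{d\one_{\{|d|\le\rho\}}},
\]
and the right side tends to $0$ with $\rho$ by \eqref{eq:asplund}. Thus, given $\epsilon>0$, there is $\delta>0$ such that $\ip{s-s'}W\le\delta$ implies $\norm{s-s'}\le\epsilon$.

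We finish as in \v{S}mulian's differentiability criterion. Choose $\gamma>0$ with $2\gamma\norm s\le\delta$, and let $\norm z\le\gamma$. The quantity
\[
\ip{s'-s}{W-z}=-\ip{s-s'}W+\ip{s-s'}z
\]
is at most $\epsilon\norm z$ if $\ip{s-s'}W\le\delta$, and it is nonpositive otherwise. Taking the supremum over $\J'$ gives \eqref{eq:smooth}.
\end{proof}

\begin{theorem}[Matching eigenvalues without a spectral gap]\label{theo:match}
Let $s=\Diag(d,\J)\in\E^*$ and $\epsilon>0$. There is $C>0$ such that, for every $x=\Diag(u,\J)\in\E$ and every $z\in\E$, some $v\in\Lambda(x+z)$ satisfies
\[
\norm{v-u}\le C\norm z,\qquad \ip d{v-u}\ge\ip sz-2\epsilon\norm z.
\]
\end{theorem}
\begin{proof}
We may assume $z\ne0$. Take $w,W,\gamma$ from Lemma~\ref{lem:expose} and put $t=\norm z/\gamma$. Apply Lemma~\ref{lem:lid} to $\Diag(u+tw,\J)$ and $x+z$, whose difference is $tW-z$. This gives $v\in\Lambda(x+z)$ with
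\begin{equation}\label{eq:two}
\begin{aligned}
\norm{u+tw-v}&\le\norm{tW-z}+\norm z,\\
\ip d{u+tw-v}&\le\sigma(tW-z)+\epsilon\norm z.
\end{aligned}
\end{equation}
The first inequality yields $\norm{v-u}\le(2+2\norm w/\gamma)\norm z$. By \eqref{eq:smooth} and positive homogeneity, $\sigma(tW-z)\le t\ip dw-\ip sz+\epsilon\norm z$. Substituting this in the second inequality and cancelling $t\ip dw$ completes the proof.
\end{proof}

\begin{proposition}[The hard inclusion]\label{prop:hard}
If $d\in\rsub f(u)$, then $\Diag(d,\J)\in\rsub F(\Diag(u,\J))$ for every frame $\J$.
\end{proposition}
\begin{proof}
Let $x=\Diag(u,\J)$, $s=\Diag(d,\J)$ and $\epsilon>0$. Take $C$ and $v$ as in Theorem~\ref{theo:match}. For all sufficiently small $z$,
\[
F(x+z)=f(v)\ge f(u)+\ip d{v-u}-\frac\epsilon C\norm{v-u}\ge F(x)+\ip sz-3\epsilon\norm z.\qedhere
\]
\end{proof}

\subsection{Weak limits of commuting pairs}
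The following relation records what can happen to the eigenvalues of a subgradient in a weak$^*$ limit.

\begin{definition}[Shrinking]\label{def:shrink}
Let $u\in X$ and $b,d\in X^*$. We write $d\lhd_ub$ if the following holds on every $I_\alpha$, according to the type of $\K_\alpha$.
\begin{itemize}
\item[(F)] $d|_{I_\alpha}=b|_{I_\alpha}$.
\item[(S)] $d|_{I_\alpha}=b|_{I_\alpha}$ if the two entries of $u|_{I_\alpha}$ differ, and $d|_{I_\alpha}\prec b|_{I_\alpha}$ if they coincide.
\item[(C)] $d_i=b_i$ if $u_i\ne0$, and $d_i=\theta_ib_i$ for some $\theta_i\in[0,1]$ if $u_i=0$.
\end{itemize}
For $D\subseteq X^*$, we put $S_u(D)=\{d\mid d\lhd_ub\text{ for some }b\in D\}$. Note that $S_u(D)\supseteq D$.
\end{definition}

We first show that every such shrinking can occur. The proof uses the classical device of rotating a vector towards a weakly null sequence.

\begin{lemma}[Realization]\label{lem:real}
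Let $d\lhd_ub$, let $b^k\wto b$ and let $\J$ be a frame. There are frames $\J^k$ such that
\[
\Diag(u,\J^k)\to\Diag(u,\J),\qquad \Diag(b^k,\J^k)\wto\Diag(d,\J).
\]
\end{lemma}
\begin{proof}
The elements $\Diag(b^k,\J^k)$ are bounded, so their weak$^*$ convergence can be checked in each block separately. We leave $\J$ unchanged in blocks of type (F), and in blocks of type (S) where the entries of $u$ differ.

In any other block of type (S), write the frame as $\frac12(1,\pm\omega)$ and label its indices $1,2$. We have $d_1+d_2=b_1+b_2$ and $d_1-d_2=\theta(b_1-b_2)$ for some $\theta\in[-1,1]$. Replace $\omega$ by unit vectors $\omega^k$ converging weakly to $\theta\omega$. This does not affect $\Diag(u,\cdot)$, and it gives the required weak limit.

For blocks of type (C), let $\xi_i$ be a unit vector in the range of $c_i$. Take nonempty finite sets $T_k\uparrow I$. For each $i\in T_k$ that lies in such a block and has $u_i=0$, choose a partner $j=j(i,k)\notin T_k$ in the same block with
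\[
|u_j|+|b_j^k|\le\frac1{k|T_k|}.
\]
Choose the partners to be distinct, and replace each pair $\xi_i,\xi_j$ by
\[
\sqrt{\theta_i}\,\xi_i+\sqrt{1-\theta_i}\,\xi_j,\qquad -\sqrt{1-\theta_i}\,\xi_i+\sqrt{\theta_i}\,\xi_j.
\]
Altogether, this changes $\Diag(u,\cdot)$ by at most $2/k$ in norm. The compression of $\Diag(b^k,\J^k)$ to the span of the original $\xi_i$, $i\in T_k\cap I_\alpha$, is diagonal. Its $i$-th entry is $b_i^k$ if $u_i\neq0$, and $\theta_ib_i^k+(1-\theta_i)b^k_{j(i,k)}$ if $u_i=0$. In both cases it tends to $d_i$. All operators involved vanish on the orthogonal complement of the $\xi_i$, $i\in I_\alpha$, so the weak limit is as claimed.
\end{proof}

Conversely, nothing other than shrinking can occur.

\begin{lemma}[Extraction]\label{lem:extract}
Suppose that
\begin{align*}
x^k=\Diag(u^k,\J^k)&\to x=\Diag(u,\J)&&\text{in }\E,\\
s^k=\Diag(b^k,\J^k)&\wto s=\Diag(d,\J)&&\text{in }\E^*.
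\end{align*}
Then, along a subsequence, there are $\pi^k\in\Pi$ and $b\in X^*$ such that $\pi^ku^k\to u$ in $X$, $\pi^kb^k\wto b$ and $d\lhd_ub$.
\end{lemma}
\begin{proof}
The sequence $(b^k)$ is bounded. By Lemma~\ref{lem:coord} and a diagonal argument over the blocks, it suffices to obtain coordinatewise convergence in one block. We restrict all objects to that block.

\emph{Types (F) and (S).} Passing to a subsequence, assume $u^k\to u'$ and $b^k\to b'$. Suppose that a subsequence of $\J^k$ converges in norm, as is always the case in type (F). The limit is a frame $\J'$ with $x=\Diag(u',\J')$ and $s=\Diag(b',\J')$. For every real $t$, the vector $u'+tb'$ is then a permutation of $u+td$. Some permutation $\pi$ works for two values of $t$, so $\pi u'=u$ and $\pi b'=d$.

In type (S), write $\J^k$ as $\frac12(1,\pm\omega^k)$. The $\ell^2$ part of $x^k$ is $\frac12(u_1^k-u_2^k)\omega^k$. If $u_1'\ne u_2'$, it follows that $\omega^k$ converges in norm, and the preceding argument applies. Otherwise $x$ is a multiple of the identity and $u=u'$. We may assume that $\omega^k$ converges weakly to some $\omega'$ with $\norm{\omega'}\le1$. The eigenvalues of $s$ are then $\frac12(b_1'+b_2')\pm\frac12\norm{\omega'}(b_1'-b_2')$, so $d\prec b'$.

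\emph{Type (C).} Here $x^k\to x$ in operator norm, and $s^k\to s$ boundedly in the weak operator topology. Define the closed sets
\[
B_i=\begin{cases}[d_i,\infty)&\text{if }u_i=0<d_i,\\ (-\infty,d_i]&\text{if }u_i=0>d_i,\\ \{d_i\}&\text{otherwise.}\end{cases}
\]
We claim that for every finite $T\subseteq I_\alpha$, every $\rho>0$ and all large $k$, there is an injection $\pi:T\to I_\alpha$ with
\begin{equation}\label{eq:claim}
|u^k_{\pi(i)}-u_i|<\rho,\qquad\dist(b^k_{\pi(i)},B_i)<\rho\qquad(i\in T).
\end{equation}
Given the claim, let $T\uparrow I_\alpha$ and $\rho\downarrow0$ slowly with $k$, and extend the injections to permutations $\pi^k$. Then $\pi^ku^k\to u$ coordinatewise. Along a subsequence, $\pi^kb^k$ converges coordinatewise to a vector $b$ with $b_i\in B_i$ for all $i$, which gives $d\lhd_ub$.

To prove the claim, decrease $\rho$ so that each nonzero $u_i$, $i\in T$, is at distance greater than $2\rho$ from the rest of the spectrum of $x$ (which includes $0$). Arrange also that $\rho<|d_i|$ for each nonzero $d_i$, $i\in T$. We define $\pi$ on four groups of indices.

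First, let $\mu\ne0$ be a value of $u$ on $T$. Let $R$ and $R^k$ be the spectral projections of $x$ and $x^k$ for $(\mu-\rho,\mu+\rho)$. Then $R^k\to R$ in norm, so for large $k$ they have the same finite rank $m$. Since $R$ has finite rank, $R^ks^kR^k\to RsR$ in norm. Apply the continuity of the $m$ largest eigenvalues to $R^k(s^k+M)R^k$, where $M$ is a large constant. It shows that the $m$ numbers $b_j^k$ with $|u_j^k-\mu|<\rho$, once sorted, converge to the sorted numbers $d_i$ with $u_i=\mu$. This defines $\pi$ on $\{i\in T\mid u_i=\mu\}$.

Second, let $i_1,\dots,i_n$ be the indices in $T$ with $u_i=0<d_i$, ordered so that $d_{i_1}\ge\dots\ge d_{i_n}$. Let $Q^k$ be the spectral projection of $x^k$ for $(-\rho,\rho)$. For $\xi\in\ker x$, we have $\norm{\xi-Q^k\xi}\le\norm{x^k\xi}/\rho\to0$. Therefore the compression of
\[
Q^ks^kQ^k=\sum_{j:\,|u_j^k|<\rho}b_j^kc_j^k
\]
to the range of $c_{i_1}+\dots+c_{i_n}$ converges to $\sum_ld_{i_l}c_{i_l}$. By the min-max principle, for large $k$ and each $l\le n$, at least $l$ indices $j$ satisfy $|u_j^k|<\rho$ and $b_j^k>d_{i_l}-\rho>0$. We can thus choose distinct $\pi(i_1),\dots,\pi(i_n)$ in succession.

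Third, the indices with $u_i=0>d_i$ are handled in the same way using $-s^k$. The indices selected so far are all distinct, because the groups are separated by the location of $u_j^k$ or by the sign of $b_j^k$.

Finally, if $u_i=d_i=0$, then all but finitely many $j\in I_\alpha$ are admissible values of $\pi(i)$, and we choose unused ones. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Main results}
\begin{theorem}[Generalized subdifferentials in arbitrary rank]\label{theo:main}
Let $f:X\to\Rb$ be symmetric and let $F:\E\to\Rb$ be the induced spectral function. For every $x\in\E$, and for $\msub$ equal to $\partial$ or $\hsub$,
\begin{align*}
\rsub F(x)&=\{\Diag(d,\J)\mid x=\Diag(u,\J),\ d\in\rsub f(u)\},\\
\msub F(x)&=\{\Diag(d,\J)\mid x=\Diag(u,\J),\ d\in S_u(\msub f(u))\}.
\end{align*}
Moreover, if $s$ belongs to one of the left sides, the corresponding condition on $d$ holds in every common frame of $x$ and $s$.
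\end{theorem}
\begin{proof}
The assertions on $\rsub$ follow from Propositions~\ref{prop:easy} and \ref{prop:hard}.

Let $s\in\msub F(x)$, with sequences $x^k,s^k,t^k$ as in \eqref{eq:lim}. By Proposition~\ref{prop:easy}, $x$ and $s$ have a common frame. Let $\J$ be any such frame, with $x=\Diag(u,\J)$ and $s=\Diag(d,\J)$. By the same proposition, $x^k=\Diag(u^k,\J^k)$ and $s^k=\Diag(b^k,\J^k)$ with $b^k\in t^k\rsub f(u^k)$. Take $\pi^k$ and $b$ from Lemma~\ref{lem:extract}. We have $\pi^kb^k\in t^k\rsub f(\pi^ku^k)$ by \eqref{eq:perm}, and $f(\pi^ku^k)=F(x^k)\to f(u)$. Hence $b\in\msub f(u)$ and $d\in S_u(\msub f(u))$.

Conversely, let $x=\Diag(u,\J)$ and $d\lhd_ub$, where $b\in\msub f(u)$ is obtained from sequences $u^k,b^k,t^k$ as in \eqref{eq:lim}. Take $\J^k$ from Lemma~\ref{lem:real} and put $x^k=\Diag(u^k,\J^k)$. Since $\norm{x^k-\Diag(u,\J^k)}=\norm{u^k-u}$, we have $x^k\to x$. Also, $F(x^k)=f(u^k)\to F(x)$. By Proposition~\ref{prop:hard}, $\Diag(b^k,\J^k)\in t^k\rsub F(x^k)$, and these elements converge weak$^*$ to $\Diag(d,\J)$.
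\end{proof}

A Euclidean Jordan algebra is a finite sum of blocks of type (F), and its Jordan frames are reorderings of frames in our sense. In that case $S_u(D)=D$, and Theorem~\ref{theo:main} gives back the theorem of \cite{LT}. The next result marks the exact range of the uncorrected formula.

\begin{theorem}[When no correction is needed]\label{theo:sharp}
Let $\msub$ be $\partial$ or $\hsub$. Formula \eqref{eq:T} holds for every symmetric $f$ and every $x\in\E$ if and only if every block is finite-dimensional. If it fails, it already fails at $x=0$ for a function invariant under all permutations of $I$. For $\msub=\partial$, this function can be chosen concave and Lipschitz.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{theo:main}. For necessity, suppose that some $\K_\alpha$ is infinite-dimensional. Put $n=1$ if it has type (S), and $n=2$ if it has type (C). Define
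\[
D=\{\one_T\mid T\subseteq I,\ |T|=n\},\qquad m(u)=\sup_{a\in D}\ip au,
\]
and let $f_1=-m$ and $f_2=-\sqrt{\max\{m,0\}}$.

Suppose that $-d\in\rsub f_1(u)$, and take $a^k\in D$ with $\ip{a^k}u\to m(u)$. Given $\epsilon>0$, for all $h$ in some ball around $0$ we have
\[
\ip{a^k}{u+h}\le m(u+h)\le m(u)+\ip dh+\epsilon\norm h.
\]
Thus $\limsup_k\norm{a^k-d}\le\epsilon$. Since $D$ is norm closed, $d\in D$.

Where $m>0$, the regular subgradients of $f_2$ are positive multiples of those of $f_1$. Where $m<0$, they vanish. Where $m(u)=0$ there are none, because for each $t>0$ some $i$ satisfies $m(u+t\one_i)\ge t/2$. Passing to coordinatewise limits, we see that in any element of $\partial f_1(0)$ or $\hsub f_2(0)$ all nonzero entries are equal.

Now take distinct $i,j\in I_\alpha$. Let $a=\one_i$ if $n=1$, and $a=\one_i+\one_j$ if $n=2$. Near each point $ta$ with $t>0$, the function $m$ equals $\ip a\cdot$. Letting $t\downarrow0$ gives $-a\in\partial f_1(0)$ and $-a\in\hsub f_2(0)$. In both types, $d=-\frac23\one_i-\frac13\one_j$ satisfies $d\lhd_0-a$. By Theorem~\ref{theo:main}, $\Diag(d,\J)$ belongs to $\partial F_1(0)$ and to $\hsub F_2(0)$. It has two different nonzero eigenvalues, so it is not in the right side of \eqref{eq:T}.
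\end{proof}

\subsection{Convex hulls and the Clarke subdifferential}
The correction disappears when closed convex hulls are taken. In the next statement, $\J$ need not diagonalize $s$.

\begin{proposition}[Diagonals of subgradients]\label{prop:hull}
Let $\msub$ be $\partial$ or $\hsub$. If $x=\Diag(u,\J)$ and $s\in\msub F(x)$, then $\diag(s,\J)\in\cl^*\conv\msub f(u)$.
\end{proposition}
\begin{proof}
Take $x^k,s^k,t^k$ as in \eqref{eq:lim}. Write $x^k=\Diag(u^k,\J^k)$ and $s^k=\Diag(b^k,\J^k)$ with $\J^k$ complete, so that $b^k\in t^k\rsub f(u^k)$. Let $M=\sup_k\norm{b^k}$. By separation and density, it suffices to find, for each finitely supported $h$, a vector $b\in\msub f(u)$ with $\norm b\le M$ and $\ip bh\ge L$, where $L=\ip{\diag(s,\J)}h$.

Put $P_{ij}^k=\ip{c_i}{c_j^k}$. For each fixed $i$,
\begin{align*}
\sum_jP^k_{ij}b^k_j&=\ip{c_i}{s^k}\to\ip{c_i}s,\\
\sum_jP^k_{ij}(u_j^k-u_i)^2&=\ip{c_i}{x^k\circ x^k}-2u_i\ip{c_i}{x^k}+u_i^2\to0.
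\end{align*}
Take finite sets $T_n\uparrow I$ containing $\supp h$. We can choose $k=k_n$, strictly increasing in $n$, such that
\[
\sum_{i\in T_n}\sum_jP_{ij}^kg_{ij}>L-\frac1n,\qquad\text{where }g_{ij}=h_ib_j^k-n(u_j^k-u_i)^2.
\]
The rows of $P^k$ sum to $1$ and its columns sum to at most $1$. In each infinite block, move the mass of each row $i\in T_n$ that lies outside a large finite set of columns to a separate unused column of that block. Since $(g_{ij})$ is bounded, this can be done without losing the strict inequality. Birkhoff's theorem now gives a block-preserving injection of $T_n$, which we extend to $\pi^n\in\Pi$, such that
\[
\ip{\pi^nb^{k_n}}h-n\sum_{i\in T_n}\big((\pi^nu^{k_n})_i-u_i\big)^2>L-\frac1n.
\]
The first term is at most $M\norm h$. Hence $\pi^nu^{k_n}\to u$ coordinatewise, and therefore in norm by Lemma~\ref{lem:coord}. By \eqref{eq:perm}, any weak$^*$ subsequential limit $b$ of $\pi^nb^{k_n}$ lies in $\msub f(u)$. It satisfies $\norm b\le M$ and $\ip bh\ge L$.
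\end{proof}

\begin{theorem}[The Clarke subdifferential]\label{theo:clarke}
Let $x=\Diag(u,\J)$ with $F(x)$ finite. Then $F$ is locally lower semicontinuous at $x$ if and only if $f$ is locally lower semicontinuous at $u$. In that case \eqref{eq:T} holds for $\msub=\csub$, and
\[
\Diag(d,\J)\in\csub F(x)\iff d\in\csub f(u).
\]
\end{theorem}
\begin{proof}
Truncation preserves symmetry, so for the first assertion it suffices to compare lower semicontinuity on neighborhoods. One direction follows from $f=F\circ\Diag(\cdot,\J)$. For the other, suppose that $f$ is lower semicontinuous on the open ball of radius $\delta$ around $u$, and let $y^k\to y$ with $\norm{y-x}<\delta$. By \eqref{eq:mirsky}, there are $v\in\Lambda(y)$ in that ball and $v^k\in\Lambda(y^k)$ with $v^k\to v$. Thus $\liminf_kF(y^k)\ge F(y)$.

Now apply \eqref{eq:clarke} to $f$ and $F$. By Proposition~\ref{prop:easy}, $\csub F(x)$ lies in the weak$^*$ closed subspace of elements that operator commute with $x$. The maps $\Diag(\cdot,\J)$ and $\diag(\cdot,\J)$ are linear and weak$^*$ continuous. By Theorem~\ref{theo:main}, the first sends $\csub f(u)$ into $\csub F(x)$. By Proposition~\ref{prop:hull}, the second sends $\csub F(x)$ into $\csub f(u)$. These facts hold for every frame diagonalizing $x$, which proves the remaining assertions.
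\end{proof}

\section{Transfer principles for continuous spectrum}\label{sec:diffuse}
Let $\mathcal M$ be a von Neumann algebra with separable predual and without minimal projections. Let $\tau$ be a faithful normal semifinite trace on $\mathcal M$, and equip $\Omega=(0,\tau(1))$ with Lebesgue measure. Fix $1<p<\infty$, with conjugate exponent $p'$. In this section, $X$ is the real space $L^p(\Omega)$ and $\E$ is the self-adjoint part of $L^p(\mathcal M,\tau)$. The dual $\E^*$ is the self-adjoint part of $L^{p'}(\mathcal M,\tau)$, with $\ip sy=\tau(sy)$, and the norm of $\E$ is Fr\'echet differentiable away from $0$; see \cite{PX}.

A \emph{frame} is now a unital, normal, trace-preserving $*$-homomorphism $\J:L^\infty(\Omega)\to\mathcal M$. It induces isometries $\Diag(\cdot,\J)$ on $L^p(\Omega)$ and $L^{p'}(\Omega)$, whose adjoints we denote by $\diag(\cdot,\J)$.

If the spectral projections of $x\in\E$ and $s\in\E^*$ commute, then $x$ and $s$ have a common frame. Indeed, split the projection onto $\ker x\cap\ker s$ into projections of finite trace, and take a maximal abelian subalgebra containing these and the spectral projections of $x$ and $s$. This subalgebra has no atoms and $\tau$ is semifinite on it. It is therefore isomorphic, together with its trace, to $L^\infty(\Omega)$.

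We write $u\sim v$ if $u$ and $v$ have the same distribution on $\R\setminus\{0\}$. The classes $\Lambda(x)$, symmetric functions and spectral functions are then defined as before.

Inequality \eqref{eq:mirsky} remains valid. When $\tau(1)<\infty$, let $\lambda(x)$ be the nonincreasing element of $\Lambda(x)$. The Lidskii theorem of Hiai and Nakamura \cite{HN} gives $\norm{\lambda(x)-\lambda(y)}_p\le\norm{x-y}_p$. By Ryff's theorem \cite{Ry}, every $u\in\Lambda(x)$ equals $\lambda(x)\circ\phi$ for a measure-preserving map $\phi$, and we take $v=\lambda(y)\circ\phi$. When $\tau(1)=\infty$, first remove from $x$, $y$ and $u$ their parts of absolute value at most $\rho$. The join $e$ of the supports of the truncated operators has finite trace. Apply the finite case in $e\mathcal Me$, using a subset of $\Omega$ of measure $\tau(e)$ that contains $\{|u|>\rho\}$. Then place the removed part of the distribution of $y$ on the complement of this subset. The resulting error tends to $0$ with $\rho$.

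\begin{theorem}[Transfer principle for diffuse algebras]\label{theo:diffuse}
Let $f:L^p(\Omega)\to\Rb$ be symmetric and let $F:\E\to\Rb$ be the induced spectral function. Then \eqref{eq:T}, with the sums replaced by $\Diag(\cdot,\J)$, holds for $\rsub$, $\partial$ and $\hsub$. It also holds for $\csub$ if $F$ is locally lower semicontinuous at $x$. In each case, membership can be tested in any common frame.
\end{theorem}
\begin{proof}
\emph{Commutation.} For skew-adjoint $A\in\mathcal M$, the curve $e^{tA}xe^{-tA}$ is differentiable in $\E$ and $F$ is constant on it. So every $s\in\rsub F(x)$ satisfies $\ip s{Ax-xA}=0$. This identity passes to the limits in \eqref{eq:lim} and to the closed convex hull in \eqref{eq:clarke}. Every subgradient under consideration therefore satisfies $xs=sx$ in $L^1(\mathcal M,\tau)$. Computing in the algebra of $\tau$-measurable operators, we see that the resolvents of $x$ and $s$ commute. Hence so do their spectral projections, and there is a common frame.

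\emph{Regular subgradients.} The easy inclusion again follows from $f=F\circ\Diag(\cdot,\J)$. For the hard inclusion, given $s=\Diag(d,\J)$, put
\[
\sigma(y)=\norm d_{p'}\norm y_p,\qquad w=\operatorname{sign}(d)|d|^{p'-1},\qquad W=\Diag(w,\J).
\]
We have $\sigma\ge\ip s\cdot$, with equality at $W$. Since $\sigma$ is Fr\'echet differentiable at $W$, its derivative there is $s$, and \eqref{eq:smooth} holds. The inequalities \eqref{eq:two} follow from \eqref{eq:mirsky} and H\"older's inequality. The proofs of Theorem~\ref{theo:match} and Proposition~\ref{prop:hard} now apply without change.

\emph{Approximate and horizon subgradients.} Let $\msub$ be $\partial$ or $\hsub$, and let $x=\Diag(u,\J)$. Applying the regular case to sequences in the fixed frame $\J$ shows that $\Diag(\cdot,\J)$ maps $\msub f(u)$ into $\msub F(x)$. We prove that $\diag(\cdot,\J)$ maps $\msub F(x)$ into $\msub f(u)$, using the argument of Brown's approximation theorem for Markov operators \cite{Br}.

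Let $\J'$ be another frame, and let $(A_i)$ and $(B_j)$ be countable partitions of $\Omega$ into sets of finite measure. The numbers $m_{ij}=\tau(\J(\one_{A_i})\J'(\one_{B_j}))$ are nonnegative, with row sums $|A_i|$ and column sums $|B_j|$. Splitting the $A_i$ and the $B_j$ into pieces of these measures, we obtain an invertible measure-preserving map $\pi$ of $\Omega$ with $|A_i\cap\pi^{-1}B_j|=m_{ij}$. Thus
\[
\ip{g\circ\pi}h=\ip{\diag(\Diag(g,\J'),\J)}h
\]
whenever $g$ and $h$ are finite linear combinations of the $\one_{B_j}$ and the $\one_{A_i}$, respectively. By density of simple functions, this identity can be achieved up to any prescribed error for finitely many given pairs $(g,h)$ in $L^p\times L^{p'}$ or $L^{p'}\times L^p$.

Now let $s\in\msub F(x)$, with $x^k=\Diag(u^k,\J^k)$, $s^k=\Diag(b^k,\J^k)$ and $t^k$ as in \eqref{eq:lim}. Apply the preceding paragraph with $\J'=\J^k$, with $g$ equal to $u^k$ or $b^k$, and with error $1/k$. As test functions, take the first $k$ terms of fixed dense sequences in $L^{p'}$ and $L^p$. We obtain maps $\pi^k$ such that the bounded sequences
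\[
u^k\circ\pi^k-\diag(x^k,\J),\qquad b^k\circ\pi^k-\diag(s^k,\J)
\]
converge weakly to $0$. Hence $u^k\circ\pi^k\to u$ and $b^k\circ\pi^k\to\diag(s,\J)$ weakly. Since $\norm{u^k\circ\pi^k}_p=\norm{x^k}_p\to\norm u_p$, uniform convexity gives $u^k\circ\pi^k\to u$ in norm. By the regular case and the symmetry of $f$, we have $b^k\circ\pi^k\in t^k\rsub f(u^k\circ\pi^k)$ and $f(u^k\circ\pi^k)\to f(u)$. Therefore $\diag(s,\J)\in\msub f(u)$.

\emph{Clarke subgradients.} Local lower semicontinuity passes from $F$ to $f=F\circ\Diag(\cdot,\J)$. By \eqref{eq:clarke} and the two inclusions just proved, the weakly continuous linear maps $\Diag(\cdot,\J)$ and $\diag(\cdot,\J)$ send $\csub f(u)$ and $\csub F(x)$ into each other. Together with commutation, this proves the formula.
\end{proof}

\end{document}
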